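\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs,natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Error}}
\newcommand{\ms}{\mathrm{M}^{+s}}
\newcommand{\mnos}{\mathrm{M}^{-s}}
\newcommand{\tstar}{{\theta^\star}}
\newcommand{\bstar}{{\beta^\star}}
\newcommand{\ts}{\hat\theta}
\newcommand{\ws}{\hat w}

\title{The Effect of Removing a Spurious Feature\\
can be Found without Solving for the Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An overparameterized model can lose accuracy when a redundant, spurious feature
is taken away. Khani and Liang determined exactly when this happens in
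noiseless minimum-norm linear regression. Their proof solves for the fitted
parameters by a two-stage minimization. In this work, we give a simpler proof
that does not solve for them. The fitted parameter vector satisfies the same
linear relations as the training inputs, and two evaluations of the residual
then give everything the criterion needs. The proof uses no matrix inverse, no
derivative, and no rank assumption. It also reduces the results on disjoint
parameters, balanced datasets, and multiple spurious features to a few lines
each.
\end{abstract}

\section{Introduction}
Trained models often rely on features that should not matter. A toxicity
classifier, for instance, may react to the identity term in a harmless sentence
\citep{dixon}. Deleting the feature is the obvious response, but \citet{khani}
showed that this can cost accuracy even when the remaining features determine
the target. In their setting, the target $y=\tstar^\top z$ and the spurious
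feature $s=\bstar^\top z$ are both linear in the core features $z$. Their main
result is a necessary and sufficient condition for the \emph{full model}, which
sees $(z,s)$, to have lower error than the \emph{core model}, which sees only
$z$.

Their proof has four steps: (i) for each fixed weight $w$ on $s$, write the
minimum-norm weights on $z$ in terms of the inverse Gram matrix; (ii)
differentiate the resulting norm in $w$, and convert the minimizer from Gram
matrices to projections; (iii) substitute the fitted parameters into the test
errors; and (iv) find the sign of a scalar quadratic. Most of this work goes
into the fitted weights on $z$, which do not appear in the answer. This leads
to our question: \emph{Can the two models be compared without computing these
weights?}

\begin{table}[h]
\centering
\begin{tabular}{llll}\toprule
True parameters & Training example & Full model & Residuals\\ \midrule
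$\tstar=[5,3]^\top$ & $(z,s)=(1,0,2)$ & $(\ts,\ws)=(1,0,2)$ & core: $3z_2$\\
$\bstar=[2,\alpha]^\top$ & $y=5$ & & full: $(3-2\alpha)z_2$\\ \bottomrule
\end{tabular}
\caption{\label{tab:example}With one training example, the fitted parameters
are a multiple of its input. They satisfy $\ws=\bstar^\top\ts$ because the
input satisfies $s=\bstar^\top z$. If the second coordinate has $\E[z_2^2]>0$
at test time, the full model wins exactly when $0<\alpha<3$.}
\end{table}

We show that they can, and Table~\ref{tab:example} illustrates why. The
parameter vector $(\ts,\ws)$ of the full model is a linear combination of the
training inputs, so it obeys the law that generates the spurious feature:
$\ws=\bstar^\top\ts$. This identity eliminates $\ts$, and steps (i)--(iii)
become two one-line evaluations of the residual. We keep step (iv). The
criterion itself (Proposition~\ref{prop:main}) is due to Khani and Liang, as
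are the consequences that we reprove. Our contribution is the shorter argument.

\section{Setup}
Fix $\tstar,\bstar\in\R^d$. Every example, in training and at test time,
consists of core features $z\in\R^d$, a spurious feature $s=\bstar^\top z$, and
a target $y=\tstar^\top z$. The training examples $(z_i,s_i,y_i)$ are the rows
of $Z\in\R^{n\times d}$ and $S,Y\in\R^n$. The case of interest is $n<d$, but we
allow any $Z$. We compare two minimum-norm interpolators:
\begin{itemize}
\item {\bf Full model ($\ms$):} predicts $\ts^\top z+\ws s$, where
\begin{align}
(\ts,\ws)=\argmin_{\theta,w}\ \|\theta\|_2^2+w^2
\quad\text{s.t.}\quad Z\theta+Sw=Y.
\end{align}
\item {\bf Core model ($\mnos$):} predicts $\hat\theta_0^\top z$, where
\begin{align}
\hat\theta_0=\argmin_{\theta}\ \|\theta\|_2^2
\quad\text{s.t.}\quad Z\theta=Y.
\end{align}
\end{itemize}
Each feasible set is a nonempty affine subspace, so each minimizer exists and
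is unique. The error of a model $M$ is $\Err(M)=\E[(y-M(z,s))^2]$. Here $z$
follows any test distribution with finite second moments, such as the
distribution of one group.

\section{Which Model has the Lower Error?}
Let $\Pi$ be the orthogonal projection onto the span of $z_1,\dots,z_n$ (the
seen directions), and let $Q=I-\Pi$. The parts of the target and of the
spurious feature that come from unseen directions are
\begin{align}
U=\tstar^\top Qz,\qquad V=\bstar^\top Qz.
\end{align}
We will find that the core model has residual $U$ and the full model has
residual $U-\ws V$. In Table~\ref{tab:example}, $U=3z_2$, $V=\alpha z_2$, and
$\ws=2$. The general comparison is as follows.

\begin{restatable}[{\citealp[Proposition 1]{khani}}]{proposition}{mainprop}
\label{prop:main}
Let $\Sigma=\E[zz^\top]$. Then $\Err(\ms)<\Err(\mnos)$ if and only if
\begin{align}
\label{eqn:criterion}
\sign\big(\bstar^\top\Pi\tstar\big)=\sign\big(\bstar^\top Q\Sigma Q\tstar\big)
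\quad\text{and}\quad
\left|\frac{\bstar^\top\Pi\tstar}{1+\bstar^\top\Pi\bstar}\right|
<\left|\frac{2\,\bstar^\top Q\Sigma Q\tstar}{\bstar^\top Q\Sigma Q\bstar}\right|.
\end{align}
If the last denominator is zero, the two errors are equal and
\eqref{eqn:criterion} is read as false.
\end{restatable}

Intuitively, the full model guesses that $U$ equals $\ws V$, while the core
model guesses that it is zero. The first guess is better exactly when $\ws$
lies strictly between zero and twice the least-squares slope of $U$ on $V$. To
find $\ws$, we query the full model at the single input $z=\Pi\bstar$. This is
a seen direction, so the prediction there is correct, and the identity
$\ws=\bstar^\top\ts$ leaves $\ws$ as the only unknown. The complete proof is in
Appendix~\ref{sec:proofs}.

\subsection{Disjoint parameters and balanced datasets}
\citet{khani} deduce that the better model cannot be identified from the true
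parameters alone, or from $S$ and $Y$ alone. They construct test sets and check
the conditions in \eqref{eqn:criterion}. With the residuals in hand, it is
enough to pick test points where one of the two models is exact.

\begin{restatable}[{\citealp[Corollary 1]{khani}}]{corollary}{corone}
\label{cor:one}
Let $d\ge3$ and $n\ge1$, and let $\tstar,\bstar$ be linearly independent. There
are $Z,Z',Z''\in\R^{n\times d}$ such that, after training on $Z$, the full
model has strictly lower error on $Z'$ and strictly higher error on $Z''$. If
instead $\bstar=c\tstar$, the full model never has higher error.
\end{restatable}

This covers nonzero parameters with disjoint supports. The original statement
assumes $d\ge4$ and $n<d-1$. The next result covers balanced datasets, since it
fixes $S$ and $Y$ in both training and testing.

\begin{restatable}[{\citealp[Corollary 2]{khani}}]{corollary}{cortwo}
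\label{cor:two}
Let $d\ge4$, and let $S,Y\in\R^n$ be linearly independent. There are
$\tstar,\bstar$ and $Z,Z',Z''\in\R^{n\times d}$, each with spurious features
$S$ and targets $Y$, such that after training on $Z$, the full model has
strictly lower error on $Z'$ and strictly higher error on $Z''$. If instead
$Y=cS$, the full model trained on any $(Z,S,Y)$ never has higher error on any
$(Z',S,Y)$.
\end{restatable}

The original wording of the first part also admits $S=0\ne Y$. That case has to
be excluded, because then $\ws=0$ and the models coincide. Both corollaries are
proved in Appendix~\ref{sec:proofs}.

\subsection{Several spurious features}
Suppose now that there are $k$ spurious features
$\beta_1^\top z,\dots,\beta_k^\top z$, and that the full model minimizes
$\|\theta\|_2^2+\|w\|_2^2$ over interpolating pairs
$(\theta,w)\in\R^d\times\R^k$. One query per feature gives the equations for
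their weights.

\begin{restatable}[{\citealp[Proposition 3]{khani}}]{proposition}{multiprop}
\label{prop:multi}
For each $j=1,\dots,k$,
\begin{align}
\ws_j=\frac{\beta_j^\top\Pi\tstar-\sum_{l\ne j}\ws_l\,\beta_j^\top\Pi\beta_l}
{1+\beta_j^\top\Pi\beta_j}.
\end{align}
\end{restatable}

\section{Related work and discussion}
The result comes from the study of robustness, and the tools come from
classical least squares. We review the two in turn.

\paragraph{Robustness in overparameterized regression.}
The closest work is \citet{khani}, which contains the only earlier proof of
Proposition~\ref{prop:main} that we know. The formulas for $\ws$ and for the
two residuals are theirs, and so is the closing quadratic comparison. Their
proof is already elementary, and their main text sketches a more compact form
of it that minimizes $\|\Pi\tstar-w\Pi\bstar\|_2^2+w^2$ over $w$. Both forms
solve an interpolation problem for every $w$ and then optimize over the
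solutions. We carry out neither stage, and we use minimality only to place the
parameters in the span of the training inputs. In particular, $ZZ^\top$ may be
singular, as it is in general for the training sets behind the two corollaries.

\citet{raghunathan} compare minimum-norm interpolators before and after adding
training examples. They obtain the parameter error from two facts: the
estimator has no component in unseen directions, and it makes no error in seen
directions. We use the same two facts. When a feature is added, they leave
$\ws$ undetermined, and the relation $\ws=\bstar^\top\ts$ together with the
query at $\Pi\bstar$ supplies it.

\paragraph{Minimum-norm solutions.}
That a minimum-norm interpolator lies in the span of its inputs is the simplest
case of the representer theorem \citep{kimeldorf}. We include its one-sentence
proof. The formula for $\ws$ also follows from the update of \citet{greville}
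for the pseudoinverse of a matrix with an appended column, for which
\citet{udwadia} give a simpler proof. The relation $\ws=\bstar^\top\ts$ is
implicit in that update, and we do not claim it as new linear algebra.
Isolating a scalar unknown by one inner product is likewise familiar from the
usual derivation of the Sherman--Morrison formula. More recently, \citet{shen}
related minimum-norm fits with and without a set of features through an omitted
variable bias formula. Our proof does not use any of these matrix identities.

\section{Conclusion}
We reproved the criterion of Khani and Liang from one observation: the fitted
parameters obey the linear law that generates the spurious feature. Evaluating
the residual at one seen direction gives the weight on that feature, and
evaluating it on the unseen directions gives the test error. The weights on the
core features are never computed.

\appendix
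\section{Deferred proofs}
\label{sec:proofs}

\mainprop*
\begin{proof}
The vector $(\ts,\ws)$ lies in the span of the training inputs $(z_i,s_i)$,
since otherwise its projection onto that span would be shorter and make the
same training predictions. It therefore inherits their linear relations
$\Pi z_i=z_i$ and $s_i=\bstar^\top z_i$:
\begin{align}
\label{eqn:inherit}
\Pi\ts=\ts,\qquad \ws=\bstar^\top\ts.
\end{align}
The residual $r(z)=\tstar^\top z-\ts^\top z-\ws\,\bstar^\top z$ is linear and
vanishes at every $z_i$, hence on the range of $\Pi$. By \eqref{eqn:inherit},
\begin{align}
0&=r(\Pi\bstar)=\bstar^\top\Pi\tstar-\ws-\ws\,\bstar^\top\Pi\bstar,
\label{eqn:seen}\\
r(z)&=r(Qz)=U-\ws V.
\label{eqn:unseen}
\end{align}
The core model is the special case $\bstar=0$, so its residual is $U$.

If $\E[V^2]=\bstar^\top Q\Sigma Q\bstar$ is zero, the two residuals agree
almost surely. Otherwise,
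\begin{align*}
\Err(\ms)-\Err(\mnos)=\E[V^2]\;\ws\,(\ws-T),\qquad
T=\frac{2\,\E[UV]}{\E[V^2]}
=\frac{2\,\bstar^\top Q\Sigma Q\tstar}{\bstar^\top Q\Sigma Q\bstar}.
\end{align*}
This is negative exactly when $\ws$ lies strictly between $0$ and $T$, that is,
when $\sign\ws=\sign T$ and $|\ws|<|T|$. Since \eqref{eqn:seen} gives
$\ws=\bstar^\top\Pi\tstar/(1+\bstar^\top\Pi\bstar)$ and both denominators are
positive, these are the conditions in \eqref{eqn:criterion}.
\end{proof}

\corone*
\begin{proof}
Choose $x$ outside the three proper subspaces $\tstar^\perp$, $\bstar^\perp$,
and $\mathrm{span}(\tstar,\bstar)$, and let every row of $Z$ be $x$. Then
$\bstar^\top\Pi\tstar=(\bstar^\top x)(\tstar^\top x)/\|x\|_2^2\ne0$, so
$\ws\ne0$. The kernel of $Q$ is the line through $x$, which meets
$\mathrm{span}(\tstar,\bstar)$ only at $0$. Hence $Q\tstar$ and $Q\bstar$ are
independent, and $z\mapsto(U,V)$ maps onto $\R^2$. Fill $Z'$ with a point where
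$(U,V)=(\ws,1)$, and $Z''$ with a point where $(U,V)=(0,1)$. By
\eqref{eqn:unseen}, only the full model is exact on $Z'$, and only the core
model is exact on $Z''$.

If $\bstar=c\tstar$, let $t=\tstar^\top\Pi\tstar\ge0$. Then $V=cU$ and
$\ws=ct/(1+c^2t)$, so the residual of the full model is $U/(1+c^2t)$.
\end{proof}

\cortwo*
\begin{proof}
We use the parameters and training set of \citet{khani}:
$\tstar=[1,1,1,0]^\top$, $\bstar=[1,0,0,1]^\top$, and $Z=[S,\ Y-S,\ 0,\ 0]$,
padding with zeros if $d>4$. As $S$ and $Y$ are independent, $\Pi$ projects
onto the first two coordinates. Thus $\ws=1/2$, and $U,V$ are the third and
fourth coordinates of $z$. For any $u,v\in\R^n$, the matrix
$[S-v,\ Y-S+v-u,\ u,\ v]$ has spurious features $S$ and targets $Y$. Fix
$v\ne0$. Taking $u=v/2$ gives $Z'$, where only the full model is exact. Taking
$u=0$ gives $Z''$, where only the core model is exact.

If $Y=cS$, let $\delta=\tstar-c\bstar$ and $t=\bstar^\top\Pi\bstar\ge0$. From
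$Z\delta=0$ we get $\Pi\delta=0$, so $\ws=ct/(1+t)$. From $Z'\delta=0$ we get
$U-cV=\delta^\top Qz=\delta^\top z=0$ at every test point. The residual of the
full model there is $U/(1+t)$.
\end{proof}

\multiprop*
\begin{proof}
The argument for \eqref{eqn:inherit} gives $\Pi\ts=\ts$ and
$\ws_j=\beta_j^\top\ts$. The residual vanishes at $\Pi\beta_j$, so
\[
0=\beta_j^\top\Pi\tstar-\ws_j-\sum_{l=1}^k\ws_l\,\beta_j^\top\Pi\beta_l .
\]
Collecting the two terms in $\ws_j$ gives the formula.
\end{proof}

\end{document}
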